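# Exact Stochastic Network Design in Bidirected Trees with Small Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether stochastic network design in bidirected trees can be solved exactly when repair costs are small integers, as when a planner may remove any $b$ barriers from a river. The answer depends on how repairs affect the two directions of an edge. For factored rewards, we show that the problem is NP-hard on stars with unit costs, even if the two directions have arbitrarily close probabilities. Our main result concerns trees in which either all probabilities are symmetric or no repair changes a downstream probability. In both cases, with $n$ vertices, integer costs and budget $b$, a simple dynamic program finds an optimal policy in time $2^{O(\log^7(n+b))}$ times a polynomial in the input length. The analysis uses sample compression to describe every policy that the algorithm must keep by polylogarithmically many real numbers.

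## 1 Introduction

Wu, Sheldon, and Zilberstein [1] model barrier removal in rivers as stochastic network design in a bidirected tree. Fish pass each barrier with some probability in each direction, repairs raise these probabilities, and the planner maximizes expected connectivity under a budget. Their rounded dynamic program is an FPTAS with running time $O(n^8/\epsilon^6)$ for constant habitat sizes.

Approximation is natural because the problem contains knapsack. However, the experiments in [1] use only the costs 5, 20, 40 and 100, and knapsack with small costs is easy. Those experiments also treat dams in three ways: with symmetric passabilities, with fixed downstream passabilities, and with passabilities that vary differently in the two directions. The last is reported to be a hard case. This suggests a question: *once costs are small, is rounding still needed, and do the three models differ in complexity?*

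When all movement starts at the root, an exact dynamic program is available [2], because one number summarizes each subtree and budget. In a bidirected tree, connectivity inside a subtree competes with connectivity to the outside, so many subpolicies of equal cost may be needed. The FPTAS does not settle the question, since policy values can differ by exponentially small amounts.

Exact methods for related models use integer programming [3] or Pareto-frontier dynamic programming [4]. Hosteins and Scatamacchia [5] treat the minimization counterpart by Benders decomposition and prove it hard using knapsack costs. We know of no earlier subexponential bound for our problem, even with unit costs and symmetric probabilities. The closest algorithmic result is that of Bhathena et al. [6], who solve convex quadratic problems with indicator variables on trees by propagating piecewise value functions. Their couplings are fixed and their problem has no budget. With a budget, every merge takes a maximum over ways of dividing it, so the number of pieces could multiply at every vertex.

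Our main contribution is a quasi-polynomial bound on this growth in the symmetric and fixed-downstream models. Section 3 presents the algorithm, which prunes the tuples of [1] to an upper envelope. Section 4 proves that it runs in quasi-polynomial time when the costs are integers and the budget is polynomially bounded. These two cases are therefore not NP-hard unless all of NP has quasi-polynomial algorithms. Section 5 shows that the general model is NP-hard even with unit costs.

The analysis borrows several tools. The compression step combines the halving algorithm [7] and leave-one-out prediction [8] with the minimax argument of Moran and Yehudayoff [9]. It was suggested by work on partial concept classes [10]. The counting step uses Cassaigne's second-difference formula for words [11] and Gusfield's midpoint argument for parametric shortest paths [12]. Refining a parameter space over a small number of rounds is an idea from Megiddo [13] and Mulmuley [14].

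## 2 Problem Definition

We use the model of [1]. A tree has $n\ge2$ vertices with habitats $h_v\ge0$. Each edge has a finite set of actions, including a free one. An action has a cost and specifies a probability for each direction. A policy $\pi$ selects one action per edge, and $c(\pi)$ is its total cost. Let $p_{u\rightsquigarrow v|\pi}$ be the product of the probabilities along the path from $u$ to $v$. The goal is to maximize
$$z(\pi)=\sum_{u,v}h_uh_v\,p_{u\rightsquigarrow v|\pi}\qquad\text{subject to } c(\pi)\le b .$$
Habitats and probabilities are rationals written in binary. Unless stated otherwise, costs are non-negative integers and $b\ge1$ is an integer. We write $N=n+b$ and take $\log$ to base 2.

**Passability Models** An instance is *symmetric* if every action gives both directions the same probability. It is *fixed-downstream* if the tree has a root such that no action changes the probability of moving from a child to its parent. We root a symmetric instance arbitrarily, and set
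$$\kappa=2\ \text{ (symmetric)},\qquad \kappa=1\ \text{ (fixed-downstream)}.$$
Sections 3 and 4 assume that one of these models holds on the whole tree. They do not cover mixtures, such as fixed-downstream dams together with symmetric road crossings.

**Assumption 1.** *All habitats and probabilities are positive. Each edge has at most one action of each cost, and none costs more than $b$.*

This loses no generality. In either model an action is described by one probability, so among actions of equal cost we keep the one with the largest. To obtain positivity, let $L$ be the square of the product of all input denominators, so that every policy value is a multiple of $1/L$. Replace each zero by a positive $\eta<1/(Ln^2(1+\max_v h_v)^2)$. Each policy value grows by less than $1/L$, so every new optimum is an original optimum.

## 3 Dynamic Programming Algorithm

**Evaluating a Policy** We assemble the tree from *parts*, each meeting the rest at one vertex, its *port*. As in [1], a part with port $o$ has the tuple
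$$\nu=\sum_v p_{o\rightsquigarrow v}h_v,\qquad \mu=\sum_v h_vp_{v\rightsquigarrow o},\qquad z=\sum_{u,v}h_uh_vp_{u\rightsquigarrow v},$$
where the sums range over the vertices absorbed so far. A single vertex has tuple $(h_v,h_v,h_v^2)$. We can extend a part along the edge to its port's parent, or join two parts with a common port:
$$\text{extend: } (p\nu,\ p'\mu,\ z),\qquad\text{join: } (\nu+\nu',\ \mu+\mu',\ z+z'+\mu\nu'+\mu'\nu). \tag{1}$$
Here $p$ is the parent-to-child probability and $p'$ is the reverse one. In the symmetric model $\mu=\nu$. In the fixed-downstream model $\mu$ does not depend on the policy.

**Envelope Dynamic Programming** Our algorithm, EDP, works from the leaves upward. At each vertex it starts with the single-vertex part and joins the extended subtrees of the children one at a time.

For each part and each cost $k\le b$, it keeps a list of subpolicies of cost exactly $k$. It applies (1) to all combinations of stored subpolicies and actions, and views each result as a line $\alpha\mapsto z+\kappa\alpha\nu$. For each cost, it retains one subpolicy per segment of the upper envelope of these lines over $\alpha>0$. At the root it returns the stored policy with the largest $z$.

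**Lemma 1.** *For every part, attainable cost $k\le b$ and $\alpha>0$, the list contains a maximizer of $z+\kappa\alpha\nu$ among all subpolicies of cost $k$. Hence EDP returns an optimal policy.*

*Proof.* We use induction. After an extension with a fixed action, the objective is $z+\kappa(p\alpha)\nu$ in terms of the old part. After a join with the second subpolicy fixed, it is $z+\kappa(\alpha+\mu')\nu$ plus a constant. We may therefore replace the constituents of a maximizer, one at a time, by stored subpolicies of the same costs. Pruning preserves the envelope. The last claim follows by letting $\alpha\to0$. $\square$

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 1.** *On symmetric or fixed-downstream instances with integer costs, EDP computes an optimal policy in time $2^{O(\log^7N)}$ times a polynomial in the input length.*

To break ties, assign distinct powers of two to the edge-action pairs. The *rank* of a subpolicy is the sum of these numbers over its actions. Call a policy $\pi$ with $c(\pi)\le b$ *extremal* if, for some $\alpha_*>0$, it maximizes
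$$\Phi=z+\kappa\alpha_*\nu$$
among policies of the same cost and has the least rank among the maximizers. We fix one such $\alpha_*$ for each extremal policy. Theorem 1 will follow from a counting bound.

**Theorem 2.** *Under Assumption 1, a rooted symmetric or fixed-downstream instance with integer costs has at most $2^{O(\log^7N)}$ extremal policies.*

The proof has three steps. We show that each extremal policy follows local decision rules with few real parameters. We then show that few policies follow any fixed set of rules. Finally, we bound the effect of varying the parameters.

**Sites and Loads** Decompose the tree into heavy paths by linking each internal vertex to a child with a largest subtree. The *depth* of a path is the number of unlinked edges between it and the root, which is at most $\log n$. Its *branch* is the subtree of its top vertex, extended along the edge above if there is one.

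Starting from the leaf of a path, we assemble its branch by a sequence of operations that we call *sites*.

- An *edge site* extends the current part. Its *options* are the actions on that edge.
- A *junction site* joins either a vertex of the path or a branch whose depth is one greater. Its options are the subpolicies of the joined part.

There are at most $3n$ sites in total. Number the sites of a path in order. *Cut* $i$ is the position after site $i$, and cut 0 is the start.

An extremal policy gives a tuple $(\nu_i,\mu_i,z_i)$ at cut $i$. If $o$ is the port at this cut, put
$$\alpha_i=\alpha_*\,p_{\mathrm{root}\rightsquigarrow o}+\sum_{v\text{ not yet absorbed}}h_v\,p_{v\rightsquigarrow o}.$$
Sorting pairs of vertices by which of them have been absorbed gives
$$\Phi=z_i+\kappa\alpha_i\nu_i+C_i, \tag{2}$$
where neither $\alpha_i$ nor $C_i$ depends on the options at sites $1,\dots,i$. Across site $s$ we have
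$$\begin{aligned}\text{edge:}&\quad \nu_s=p\,\nu_{s-1}, &&\alpha_{s-1}=p\,\alpha_s,\\ \text{junction:}&\quad \nu_s=\nu_{s-1}+\nu', &&\alpha_{s-1}=\alpha_s+\mu'.\end{aligned} \tag{3}$$
Thus $w=\alpha\nu$ is the same on both sides of an edge site, and $x=\alpha+\mu$ is the same on both sides of a junction site. We call this conserved value the *load* of the site. The *score* of an option at load $t$ is
$$\text{edge: }\ \kappa t\ln p,\qquad\qquad\text{junction: }\ z'-\mu'\nu'+\kappa t\nu'. \tag{4}$$
Both scores are affine in $t$. Given loads on a set of sites, we compare assignments of options to those sites by total score, preferring lower rank in case of a tie. The winner is called *best*.

**Lemma 2.** *Let $\pi$ be extremal. Let $Z$ be a set of edge sites, or a set of junction sites on paths of one depth. At the loads of $\pi$, its assignment to $Z$ is the best one of its cost.*

*Proof.* It suffices to show that any change of options on $Z$ satisfies $\Delta\Phi\ge\Delta(\text{total score})$. A better assignment of equal cost would then contradict extremality.

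For edge sites, $\Phi$ is a polynomial with non-negative coefficients in the probabilities $p$. It is therefore convex in their logarithms. By (2) and (3), its derivative with respect to $\ln p$ is $\kappa w$. The tangent inequality gives the claim.

For junction sites, the joined parts are disjoint, and paths between their ports use none of their edges. Let $t_s$ be the load at $s\in Z$. Changing the part at $s$ alone changes $\Phi$ by
$$\Delta z'_s+\kappa(t_s-\mu'_s)\Delta\nu'_s .$$
In the fixed-downstream model this equals the change in score, and simultaneous changes add.

In the symmetric model it equals the change in score plus $(\Delta\nu'_s)^2$. Simultaneous changes also produce cross terms, so
$$\Delta\Phi=\Delta(\text{total score})+\sum_{s,s'\in Z}A_{ss'}\,\Delta\nu'_s\,\Delta\nu'_{s'},$$
where $A_{ss'}$ is the accessibility between the two ports. Retain each undirected edge independently with its probability. Then $A$ is the expectation of the matrix indicating which ports lie in a common component. Every such matrix is positive semidefinite, so the last sum is non-negative. $\square$

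**Compressing a Policy** Let $X$ be either all edge sites or all junction sites of one depth, in a fixed order. Suppose each has a *menu* of at most $K$ options. Set
$$q=\lceil4\log(b+1)\rceil,\qquad r=\lceil8\ln(3n)\rceil+1 .$$
A *sample* is a set $Q\subseteq X$ of at most $q$ sites, with a menu option and a real load recorded for each. Given a site $s$ and a load $t$, the sample predicts an option. If $s\in Q$, it returns the recorded option. Otherwise it proceeds as follows.

1. For each attainable cost in $\{0,\dots,b\}$, find the best assignment of menu options to $Q\cup\{s\}$, using $t$ and the recorded loads.
2. Keep the assignments that agree with the recorded options at all sites of $Q$ preceding $s$.
3. Return the most frequent option at $s$ among those kept.

A *sketch* consists of $r$ samples. Its *rule* at $s$ maps $t$ to the most frequent of their predictions. Tied or empty votes are resolved in a fixed way. The recorded sites and options form the *shape* of the sketch, and the recorded loads form its *parameter* $\theta\in\mathbb R^{qr}$, padded if necessary. A policy *obeys* a rule if the rule maps its load to its option.

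**Lemma 3.**

*(a) Every extremal policy that uses menu options on $X$ obeys all the rules of some sketch.*

*(b) For each sketch and site, $\mathbb R$ can be partitioned into at most $M=r(b+1)K$ intervals on which the rule is constant.*

*(c) For a fixed shape and site, the output of the rule is determined by the signs of at most $rK^{2q+2}$ affine functions of $(\theta,t)$.*

*Proof.* For (a), record the policy's true options and loads. Fix $Z\subseteq X$ and predict each $s\in Z$ from $Z\setminus\{s\}$. Step 1 yields the same family of at most $b+1$ assignments for every $s$, and by Lemma 2 this family contains the true assignment. Scan $Z$ in order. At each wrongly predicted site, the number of assignments agreeing with the truth so far drops by at least half. Hence at most $\log(b+1)$ predictions are wrong.

Now draw $q+1$ sites independently from any distribution on $X$, and predict each from the others. Repeated sites are predicted correctly. By exchangeability, the last prediction is wrong with probability at most $\log(b+1)/(q+1)\le1/4$. By the minimax theorem, there is a distribution on samples under which every site has error probability at most $1/4$. Draw $r$ samples from it independently. By Hoeffding's inequality, a given site lacks a correct strict majority with probability at most $e^{-r/8}<1/(3n)$. A union bound proves (a).

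For (b), fix a sample and a cost. For each option at $s$, the best completion on $Q$ does not depend on $t$. So at most $K$ affine functions compete, and each wins on an interval. Take the common refinement over all samples and costs.

For (c), use the pairwise score differences of the at most $K^{q+1}$ assignments considered by each sample. $\square$

**Counting under Fixed Rules** A *block* is a run of consecutive sites on a path. A *trajectory* on a block consists of an assignment of cost at most $b$, a positive value of $\nu$ at the first cut, and a positive value of $\alpha$ at the last cut. These end values need not come from a policy. By (3), they determine positive values of $\nu$ and $\alpha$ at every cut of the block, and hence all loads.

Let $\sigma$ be an assignment between cuts $i\le j$. There are constants $0<P\le1$ and $F,G\ge0$, depending on $\sigma$, such that
$$\nu_j=P\nu_i+F,\qquad \alpha_i=P\alpha_j+G, \tag{5}$$
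$$V_\sigma(\nu_i,\alpha_j):=z_j-z_i+\kappa\alpha_j\nu_j=\kappa\,(P\nu_i\alpha_j+G\nu_i+F\alpha_j)+\mathrm{const}_\sigma. \tag{6}$$
This follows by induction from $(P,F,G)=(1,0,0)$. Appending an edge gives $(pP,pF,G)$, and appending a junction gives $(P,F+\nu',G+P\mu')$. By (2), changing a policy's options between the two cuts changes $\Phi$ by exactly the change in $V$.

Call a set of trajectories *coherent* if the following holds. Whenever two members have assignments $\sigma,\sigma'$ of equal cost between cuts $i\le j$, we have $V_\sigma\ge V_{\sigma'}$ at the first member's values $(\nu_i,\alpha_j)$.

**Lemma 4.** *Suppose two members of a coherent set have equal cost between cuts $i\le j$. Write $\Delta$ for the difference of their values and a bar for the average.*

*(a) $\Delta\nu_i\Delta\alpha_i+\Delta\nu_j\Delta\alpha_j\ge2\bar P\,\Delta\nu_i\Delta\alpha_j$.*

*(b) For $t=w$, and also for $t=x$, the products $\Delta t_i\Delta\nu_i$ and $\Delta t_j\Delta\alpha_j$ are not both negative.*

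These inequalities limit how two trajectories can exchange order, which yields the next bound.

**Lemma 5.** *Consider a coherent set of trajectories on a block, all obeying fixed rules with at most $M$ intervals per site.*

*(a) They use at most $(NM)^{O(\log N)}$ distinct assignments.*

*(b) If they share the value of $\nu$ at the first cut, they use at most $1+3nM(b+1)$.*

Both lemmas are proved in the supplementary material.

**Varying the Rules** We need a standard consequence of two results in real algebraic geometry.

**Lemma 6.** *Take $S\ge2$ real polynomials of degree at most two in $(\theta,y)\in\mathbb R^d\times\mathbb R^2$. Let $\Sigma(\theta)$ be the set of sign vectors they attain as $y$ varies. Then $\Sigma(\theta)$ takes at most $S^{O(d)}$ values.*

*Proof.* Apply the projection step of cylindrical algebraic decomposition twice [15, Chapter 5]. This gives $S^{O(1)}$ polynomials in $\theta$ of bounded degree. Over any connected set on which their signs are constant, the cylinder splits into cells that each meet every fiber and on which the original signs are constant. Thus $\Sigma$ is constant on such a set. The sign conditions of $S^{O(1)}$ polynomials of bounded degree in $d$ variables have $S^{O(d)}$ connected components in total [15, Chapter 7]. $\square$

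*Proof of Theorem 2.* We process the depths from largest to smallest, repeatedly splitting the extremal policies into classes. At the start of a depth, each class has menus of size at most $K$ that contain all the options its policies use at that depth.

Initially there is one class and $K=b+1$. Each depth will replace $K$ by $1+3nr(b+1)^2K$. There are $O(\log n)$ depths, so $K$ and $M$ remain at most $2^{O(\log^2N)}$. Let $B=2^{O(\log^3N)}$ bound both $K$ and the quantity in Lemma 5(a).

*Fixing the shapes.* Consider one class. By Lemma 3(a), we can choose two sketches for each of its policies, one for the edge sites and one for the junction sites of the current depth. Split the class by their shapes. There are at most $(1+3nK)^{2qr}=2^{O(\log^4N)}$ possibilities. Within a new class, the rules of a policy $\pi$ are determined by a vector $\theta(\pi)\in\mathbb R^d$, where $d=2qr=O(\log^2N)$.

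*Doubling the blocks.* We partition every path of this depth into blocks. For each class and block we maintain a list of at most $B$ assignments, containing all those used by the class. We begin with single sites and their menus. In each round we merge adjacent blocks in pairs on all these paths, carrying over any unpaired block.

For a new block $I$, let $\mathcal C_I$ be the set of concatenations of listed assignments that cost at most $b$. Then $|\mathcal C_I|\le B^2$. Call a trajectory with assignment in $\mathcal C_I$ *$\theta$-admissible* if:

- it obeys the rules with parameter $\theta$; and
- between any cuts $i<j$ of $I$, its assignment maximizes $V(\nu_i,\alpha_j)$ among the restrictions of members of $\mathcal C_I$ that have the same cost there.

Let $\mathcal L_I(\theta)$ be the set of assignments of $\theta$-admissible trajectories. These trajectories form a coherent set, so $|\mathcal L_I(\theta)|\le B$ by Lemma 5(a). By extremality, each policy $\pi$ in the class induces a $\theta(\pi)$-admissible trajectory. Its assignment therefore lies in $\mathcal L_I(\theta(\pi))$.

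Let $y\in\mathbb R^2$ denote the end values of a trajectory. For a fixed assignment, all loads and all values $V$ have degree at most two in $y$. By Lemma 3(c), admissibility for all blocks and all candidate assignments is determined by the signs of
$$N^{O(1)}\left(B^4+B^2rK^{2q+2}\right)=2^{O(\log^3N)}$$
polynomials of degree at most two in $(\theta,y)$. By Lemma 6, the entire tuple $(\mathcal L_I(\theta))_I$ takes at most $2^{O(\log^5N)}$ values. Split the class by this tuple at $\theta(\pi)$, and use its entries as the new lists.

*Finishing a depth.* After $O(\log n)$ rounds, each path is one block. We perform one more round with $\mathcal C_I$ equal to the current list, now also requiring $\nu_0$ to equal the habitat of the path's leaf. By Lemma 5(b), the resulting lists have size at most
$$1+3nM(b+1)=1+3nr(b+1)^2K .$$
An assignment to a path is a subpolicy of its branch. These lists therefore supply the junction menus for the next depth.

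In total there are $O(\log^2N)$ splitting steps, each multiplying the number of classes by at most $2^{O(\log^5N)}$. After depth 0, each class contains at most $2^{O(\log^2N)}$ policies. $\square$

**Runtime Analysis** We can now prove Theorem 1. Every part that EDP forms by a join is itself a rooted instance satisfying Assumption 1. Choose $\alpha_*$ in the interior of a retained envelope segment. By Lemma 1, every maximizer of that cost at $\alpha_*$ has the same line, including the extremal one. Theorem 2 thus bounds the total length of the lists for this part.

An extension multiplies the total length by at most $b+1$. Combining and pruning lists takes time polynomial in their lengths, and all tuples have polynomial bit length. Correctness is Lemma 1. $\square$

**Corollary 1.** *Consider a symmetric or fixed-downstream instance with arbitrary non-negative rational costs and budget $b>0$. For $0<\delta\le1$, a policy of value at least $OPT$ and cost at most $(1+\delta)b$ can be found in time $2^{O(\log^7(n/\delta))}$ times a polynomial in the input length.*

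*Proof.* Replace each cost $c$ by $\lfloor cn/(\delta b)\rfloor$ and the budget by $\lfloor n/\delta\rfloor$, and run EDP. Feasible policies remain feasible, and rounding hides less than $\delta b/n$ per edge. $\square$

## 5 Hardness of the General Model

Theorem 1 does not extend even to nearly symmetric instances, unless NP has quasi-polynomial algorithms.

**Theorem 3.** *Fix a rational $0<\delta\le1$. The problem is NP-hard on stars rooted at the center in which each edge has one repair, of cost 1, that sets both probabilities to 1. This holds even if each initial downstream probability exceeds the upstream one by an amount in $(0,\delta]$.*

*Proof.* We reduce from the NP-complete problem of deciding whether exactly $k$ of the positive integers $a_1,\dots,a_m$ sum to a given positive integer $A$. Put
$$d_i=\frac{\delta a_i}{\sum_ja_j},\qquad \tau=\frac{\delta A}{\sum_ja_j}.$$
The center has habitat 1. Leaf $i$ has habitat, upstream probability and downstream probability
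$$h_i=\frac{5-d_i^2+2\tau d_i}{2},\qquad p_i=1-\frac{1+d_i}{h_i},\qquad p_i'=1-\frac{1-d_i}{h_i}.$$
Since $h_i\ge2$, both probabilities lie in $[0,1]$, and $0<p_i'-p_i\le\delta$. The budget is $m-k$.

Repairs never reduce the reward, so some optimal policy leaves a set $U$ of exactly $k$ edges unrepaired. Let $H$ be the total habitat and $D=\sum_{i\in U}d_i$. At the center, $\nu=H-k-D$ and $\mu=H-k+D$. The product $\mu\nu$ counts every pair correctly except an unrepaired leaf paired with itself. For such a leaf the correction is
$$h_i^2(1-p_ip_i')=2h_i-1+d_i^2=4+2\tau d_i .$$
Therefore
$$z=(H-k)^2+4k+\tau^2-(D-\tau)^2 .$$
The optimum reaches $(H-k)^2+4k+\tau^2$ exactly when the required subset exists. $\square$

The dependence on $b$ in Theorem 1 also cannot be dropped, under the same assumption. Take a star whose leaves have habitat and repair cost $a_i$, whose center has habitat $(\sum_ia_i)^2$, and whose initial probabilities are zero. Let repairs open both directions, or only the upstream one. In either case an optimal policy maximizes the sum of the selected $a_i$ within the budget, which solves subset sum.

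## 6 Conclusion

With polynomially bounded integer costs, symmetric and fixed-downstream instances can be solved exactly in quasi-polynomial time. In contrast, arbitrarily small asymmetry makes the general problem NP-hard even with unit costs. Our bounds are theoretical, and we have not evaluated EDP on river data. The sketches and classes occur only in the analysis, so any better bound on the number of extremal policies immediately improves the guarantee for the same algorithm. Whether the two restricted models admit polynomial-time algorithms with unit costs remains open.

## Supplementary Material

**Proof of Lemma 4.** Let the two trajectories use $\sigma$ and $\sigma'$ between the cuts, and mark the values of the second with primes. Adding the two coherence inequalities gives
$$V_\sigma(\nu_i,\alpha_j)-V_\sigma(\nu_i',\alpha_j')\ \ge\ V_{\sigma'}(\nu_i,\alpha_j)-V_{\sigma'}(\nu_i',\alpha_j'). \tag{7}$$

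(a) By (6), inequality (7) says that
$$\Omega:=\Delta P\,\Delta(\nu_i\alpha_j)+\Delta G\,\Delta\nu_i+\Delta F\,\Delta\alpha_j\ge0 .$$
The identity $\Delta(fg)=\bar f\Delta g+\bar g\Delta f$, applied to (5), gives
$$\Delta\alpha_i=\bar P\Delta\alpha_j+\bar\alpha_j\Delta P+\Delta G,\qquad \Delta\nu_j=\bar P\Delta\nu_i+\bar\nu_i\Delta P+\Delta F .$$
Hence $\Delta\nu_i\Delta\alpha_i+\Delta\nu_j\Delta\alpha_j=2\bar P\Delta\nu_i\Delta\alpha_j+\Omega$, which proves (a).

(b) The function $V_\sigma$ is convex in $(\ln\nu_i,\ln\alpha_j)$, with gradient $\kappa(w_i,w_j)$. The left side of (7) is therefore at most $\kappa(w_i\Delta\ln\nu_i+w_j\Delta\ln\alpha_j)$. Likewise, the right side is at least $\kappa(w_i'\Delta\ln\nu_i+w_j'\Delta\ln\alpha_j)$. Thus
$$\Delta w_i\,\Delta\ln\nu_i+\Delta w_j\,\Delta\ln\alpha_j\ge0,$$
which proves the claim for $w$.

For $x$ in the fixed-downstream model, $\Delta x_j\Delta\alpha_j=(\Delta\alpha_j)^2\ge0$. In the symmetric model, part (a) and $0<\bar P\le1$ give
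$$\Delta x_i\Delta\nu_i+\Delta x_j\Delta\alpha_j\ge(\Delta\nu_i)^2+(\Delta\alpha_j)^2+2\bar P\Delta\nu_i\Delta\alpha_j\ge0. \qquad\square$$

**Proof of Lemma 5.** Assume the set is nonempty. Regard the intervals of each rule as *letters*, ordered from left to right. The *word* of a trajectory lists the letter containing its load at each site. A word determines the assignment, so it suffices to count words.

Call two trajectories *opposed* at a cut if $\Delta\nu\Delta\alpha<0$ there. We use the following observation.

> $(\ast)$ Suppose two trajectories use the same options strictly between sites $s<f$, and their load differences at $s$ and $f$ have strictly opposite signs. Then they are opposed at cuts $s,\dots,f-1$.

Indeed, by (3), the signs of $\Delta\nu$ and $\Delta\alpha$ are constant over these cuts. Both $w$ and $x$ are nondecreasing in $\nu$ and in $\alpha$. If the trajectories were not opposed, the two load differences could not have opposite signs.

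*Part (b).* For a word $\omega$ on the sites before $j$, call a letter $a$ at $j$ *extra* if $\omega a$ occurs and $\omega a'$ also occurs for some $a'>a$. Including site $j$ increases the number of words by the number of pairs $(\omega,a)$ with $a$ extra.

We claim that a given letter is extra for at most one word of each cost. Suppose it is extra for distinct words $\omega,\omega'$ of equal cost. Let $g$ be their last differing site, and say $\omega$ has the higher letter there. Choose trajectories realizing $\omega a$ and $\omega'a'$ with $a'>a$. By $(\ast)$, they are opposed at cut $g$. They have equal cost between the first cut and cut $g$, and $\Delta\nu=0$ at the first cut. Lemma 4(a) then gives $\Delta\nu_g\Delta\alpha_g\ge0$, a contradiction.

Each of the at most $3n$ sites therefore adds at most $M(b+1)$ words.

*Part (a).* Let $W(i,j)$ be the number of words occurring on sites $i,\dots,j$, with $W(i,i-1)=1$. Let $T(m)$ be the largest such number over runs of at most $m$ sites.

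For sites $s<s'$ and a word $\omega$ occurring strictly between them, form a bipartite graph $\Gamma_\omega$ without isolated vertices. Its edges are the pairs of letters $(a,a')$ for which $a\omega a'$ occurs. Then
$$\begin{aligned}D(s,s')&:=W(s,s')-W(s,s'-1)-W(s+1,s')+W(s+1,s'-1)\\&=\sum_\omega\bigl(|E(\Gamma_\omega)|-|V(\Gamma_\omega)|+1\bigr).\end{aligned}$$
Telescoping gives
$$W(i,j)=1+\sum_{s=i}^j\bigl(W(s,s)-1\bigr)+\sum_{i\le s<s'\le j}D(s,s'). \tag{8}$$
A word contributes at most zero to $D(s,s')$ if its graph is a forest, and at most $M^2$ otherwise.

Suppose $\Gamma_\omega$ contains a cycle. Let $c$ be the lowest letter at $s$ on the cycle, and let $c'$ be the lower of its two neighbors on the cycle. Each of these neighbors has another cycle neighbor above $c$. Hence all four combinations of
$$(a\le c\ \text{ or }\ a>c)\qquad\text{and}\qquad(a'\le c'\ \text{ or }\ a'>c')$$
occur among the edges $(a,a')$. Group the words whose graphs contain cycles by $s,s',c,c'$ and cost. A run of $m$ sites has at most $m^2M^2(b+1)$ groups. We show that each group has at most $2T(\lfloor m/2\rfloor)$ members.

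Take distinct words $\omega,\omega'$ in one group. Let $f$ and $g$ be their first and last differing sites, possibly equal. Let $\varepsilon_f,\varepsilon_g\in\{\pm1\}$ be the signs of the letter differences there. Since all four combinations occur for both words, we can choose trajectories realizing them whose load differences at $s,f,g,s'$ have signs
$$-\varepsilon_f,\quad\varepsilon_f,\quad\varepsilon_g,\quad-\varepsilon_g .$$
Read these four loads at the cuts $s$, $f-1$, $g$ and $s'-1$, respectively. By $(\ast)$, the trajectories are opposed at all four cuts. They also have equal cost between any two of them. For any two such cuts $i\le j$, the left side of Lemma 4(a) is negative, so $\Delta\nu_i\Delta\alpha_j<0$. It follows that $\Delta\nu$ has one sign at all four cuts, and $\Delta\alpha$ has the other.

Call an entry of the sequence $s,f,g,s'$ *early* if its load difference has the sign of $\Delta\nu$, and *late* otherwise. The *type* of a site is edge or junction. Lemma 4(b) says that a late entry never precedes an early entry of the same type.

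Each of the pairs $(s,f)$ and $(g,s')$ has one early and one late entry. Let $\tau$ be the type of the late entry of the first pair. The early entry of the second pair must then have the other type, $\tau'$. Consequently:

- If $f$ is late, it has type $\tau$. If $f$ is early, it follows the late entry $s$ of type $\tau$, so it has type $\tau'$.
- If $g$ is early, it has type $\tau'$. If $g$ is late, it precedes the early entry $s'$ of type $\tau'$, so it has type $\tau$.

Thus $\varepsilon_f=\varepsilon_g$ exactly when $f$ and $g$ have the same type.

Now reverse the order of the letters at every junction site. Any two words in the group then compare the same way at their first and last differing sites. In other words, lexicographic order from the left agrees on this group with lexicographic order from the right.

Sort the group in this order and split every word at its midpoint. Words with the same first half are consecutive, and so are words with the same second half. Adjacent words differ in at least one half. The size of the group is therefore at most the number of first halves plus the number of second halves, which is at most $2T(\lfloor m/2\rfloor)$.

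Substituting in (8) gives
$$T(m)\le1+mM+2m^2M^4(b+1)\,T(\lfloor m/2\rfloor),\qquad T(0)=1 .$$
Since $m\le3n$, we obtain $T(m)\le(NM)^{O(\log N)}$. $\square$
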